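# Sampled Policy Gradient Turns Cournot Games into Monopolies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study firms that learn in a concave Cournot game by policy gradient with rectified exploration noise. We ask where play spends its time when each update uses one sampled gradient and a fixed step size $\eta$. With Gaussian exploration, the answer is monopoly. For any number of firms and every sufficiently small $\eta$, the expected number of the first $T$ rounds with two or more sellers is $\exp(O(\sqrt{\log T}/\eta))$. The remaining seller produces its monopoly output up to the exploration noise. For linear prices we prove a converse: play stays near the Nash equilibrium for a time $\exp(\Theta(\eta^{-2}))$ under Gaussian noise, and forever under noise with exponential tails. In a Gaussian duopoly we identify the surviving firm, which can be the less efficient one.

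## I. Introduction

Reinforcement learning agents increasingly choose prices and quantities in markets shared with other learners. Their behavior is usually predicted by averaging out the sampling noise and studying the resulting deterministic dynamics. A deployed agent, however, often keeps learning from individual samples with a step size that does not vanish.

In this paper we examine this difference in the *stochastic Cournot game* of Shi and Zhang [1]. Each firm adds noise to a parameter, produces the positive part of the sum, and moves the parameter along the gradient of its expected profit. Their convergence theorem concerns exact gradients, with a linear price or two firms. We ask whether the market still spends most of its time near the Nash equilibrium when the gradients are sampled.

Existing theory suggests that it should. Under stability conditions, the stationary laws of constant-step stochastic approximation concentrate on the recurrent set of the averaged dynamics as the step shrinks [2]. Lotidis et al. [3] prove recurrence and concentration near equilibrium for constant-step regularized learning in strongly monotone games, a class that includes linear Cournot competition. For memoryless Q-learning with vanishing exploration, Xu and Zhao [4] show in a class of games that supra-competitive play is temporary. In the pricing model of Cho and Williams [5], rare fluctuations cause episodes of high prices, after which prices return toward equilibrium.

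Rectification changes the picture, because a firm that produces nothing learns nothing. A Gaussian firm whose parameter is $x$ standard deviations below zero sells about once in $e^{x^2/2}$ rounds. A run of overproduction by a rival takes it there with probability $e^{-O(x/\eta)}$. For large $x$, the waiting time outweighs the rarity. A firm without active rivals can be pushed down only by its own overproduction, which is far less likely, so the last firm stays.

Rare traps with long holding times are familiar from Bouchaud's model of aging [6]. The closest phenomenon in learning is the attraction of stochastic gradient descent to sets where its noise vanishes [7], [8]. In the smooth one-dimensional model of [8], collapse onto an unstable point requires a step size above a threshold, whereas the effect here occurs at arbitrarily small steps. Fujita and Maeda [9] study the variance caused by clipping actions, and Kumar et al. [10] describe a policy gradient bidder becoming stuck at zero reward.

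Our *main contribution* is to prove that the long-run outcome is monopoly for any number of firms and any concave price, whenever the noise is log-concave with tails lighter than exponential. For linear prices we show that this tail condition is sharp, and we determine the time scale in the Gaussian case. For two Gaussian firms we give an index that selects the survivor. To our knowledge these results are new. They do not use the convergence theorem of [1].

Section II sets up the model and Section III states the results. Sections IV and V contain the proofs. Section VI gives examples and treats reward-only feedback, and Section VII concludes.

## II. Problem Setup and Preliminaries

### A. Cournot Game

**Definition 1.** Each of $N\ge2$ firms chooses an output $a_i\ge0$. With $S=\sum_j a_j$, firm $i$ earns $\pi_i(a)=p(S)a_i-C_i(a_i)$.

**Assumption 1.**

- (A1) The price $p$ is concave, strictly decreasing and $C^2$ on $[0,\bar y]$, and is zero on $[\bar y,\infty)$.
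- (A2) Each $C_i$ is convex and $C^2$, with $C_i(0)=0$, $0<C_i'(0)<p(0)$ and $\sup C_i'<\infty$.

The substantive additions to [1] are that marginal costs are positive at zero and bounded. Boundedness only concerns outputs beyond $\bar y$. The game has a unique Nash equilibrium $a^*$ [11], whose total output is below $\bar y$.

Set $p'=0$ on $[\bar y,\infty)$, and write the marginal profit as
$$m_i(a)=p(S)+a_ip'(S)-C_i'(a_i).$$
By (A1) and (A2), there are constants $0<\gamma\le\min_iC_i'(0)$ and $B$ such that
$$|m_i|\le B,\qquad m_i\ge2\gamma-BS,\qquad m_i\le-\gamma\ \text{ if } S\ge\bar y. \tag{1}$$
Let $e_i$ be the $i$th unit vector. A sole seller has marginal profit $u_i(s)=m_i(se_i)$. This function has negative derivative on $(0,\bar y)$ and changes sign once, at the *monopoly output* $y_i\in(0,\bar y)$.

### B. Policy-based Reinforcement Learning

In round $t=0,1,\dots$, firm $i$ produces $a_i(t)=(\theta_i(t)+\sigma_iZ_i(t))^+$, where the $Z_i(t)$ are independent copies of a variable $Z$. It then updates
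$$\theta_i(t+1)=\theta_i(t)+\eta\,\mathbf 1\{a_i(t)>0\}\,m_i(a(t)). \tag{2}$$
This is the gradient formula of [1] with the expectation replaced by the observed sample, so the estimate is unbiased. It uses the price, its local slope and the firm's own marginal cost.

We choose units so that $0<\sigma_i\le1$, and put $\sigma=\max_i\sigma_i$ and $\rho=\sigma/\min_i\sigma_i$.

**Assumption 2.** (A3) $Z$ has unit variance and an even, positive, log-concave density.

Assumptions (A1)–(A3) hold throughout. Let $Q(x)=P(Z>x)$ and $\Lambda=-\log Q$. Then $\Lambda$ is convex, so the hazard rate $\lambda=\Lambda'$ is nondecreasing. Given $Z>x$, the variable $\Lambda(Z)-\Lambda(x)$ is standard exponential. In particular,
$$P(Z>x+w\mid Z>x)\le e^{-\lambda(x)w},\qquad w\ge0. \tag{3}$$

We call the noise *light-tailed* if $\lambda$ is unbounded. Gaussian noise is light-tailed, with $x\le\lambda(x)\le x+1$ for $x\ge0$. Logistic and Laplace noise are not. For $T\ge2$, define $L_T$ by $Q(L_T)=T^{-3}$. Light tails give $L_T=o(\log T)$, and Gaussian noise gives $L_T\le\sqrt{6\log T}$.

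The *depth* of firm $i$ is $x_i=-\theta_i/\sigma_i$. The firm *sells* if $a_i>0$, that is, if $Z_i>x_i$. A round is *contested* if at least two firms sell, and $D_T$ counts the contested rounds among the first $T$. The *solo chain* of a firm is (2) with all other outputs set to zero. A constant is *structural* if it depends only on the game, the law of $Z$ and $\rho$. Finally, we write
$$\operatorname{av}[\xi]=\limsup_{T\to\infty}\frac1T\sum_{t<T}E\,\xi(t).$$

## III. Stochastic Cournot Game with Sampled Gradients

**Theorem 1 (Monopoly).** *Suppose the noise is light-tailed. There is a structural $\eta_0>0$ such that the following hold for every $0<\eta\le\eta_0$ and every initialization.*

*(a) $E D_T\le\exp(K_0L_T/\eta)$ for all $T\ge2$, where $K_0$ does not depend on $\eta$ or $T$. Almost surely, $D_T=O(T^\varepsilon)$ for every $\varepsilon>0$.*

*(b) For a structural constant $K$,*
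$$\operatorname{av}\Big[1\wedge\min_i|a-y_ie_i|^2\Big]\le K\sigma^2 .$$

The proof proceeds in three lemmas, all under the hypotheses of Theorem 1. We always take $\eta_0\le\min(1,1/B)$, and a prime on a state variable denotes its value one round later.

The first lemma prevents all firms from leaving together. Let $x=\min_ix_i$, and call a firm $\ell$ attaining the minimum the *leader*.

**Lemma 1.** *There are structural constants $\beta,r,b>0$ such that $V(x)=\exp\{(\beta/\eta)[\Lambda(x^+)-\Lambda(r)]\}$ satisfies*
$$E[V(x')\mid\theta]\le V(x)-\tfrac12Q(r)V(x)^{1/2}\,\mathbf 1\{x>r\}+b\,\mathbf 1\{x\le r,\ \theta_\ell\le\eta B\}.$$
*The same inequality holds for each solo chain.*

The second lemma shows that competition can persist only with the help of extreme noise draws. For $L\ge1$, let $\zeta_L$ be the first round in which some $|Z_i|>L$. Put $H=L+\bar y+1$, and call $[-H,H]^N$ the *box*.

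**Lemma 2.** *From any state in the box, the expected number of contested rounds before $\zeta_L$ is at most $e^{KL/\eta}$, where $K$ does not depend on $\eta$, $L$ or the state.*

The third lemma describes the uncontested rounds.

**Lemma 3.** *For a structural $K$ and every $i$,*
$$\operatorname{av}\big[\mathbf 1\{\text{only } i\text{ sells}\}\,(1\wedge|a_i-y_i|^2)\big]\le K\sigma^2,\qquad \operatorname{av}\big[\mathbf 1\{S=0\}\big]\le K\sigma^2 .$$

We next state the converse, which holds for all noise laws in (A3).

**Theorem 2 (Competition).** *Suppose $p(y)=\alpha(\bar y-y)^+$. For all $\eta>0$ and $T\ge2$,*
$$\frac1T\sum_{t<T}E\big[1\wedge|a(t)-a^*|^2\big]\le K\Big(\sigma+\frac{\eta}{\sigma}\lambda(L_T+1)\Big)+\frac{K_0}{\eta T},$$
*where $K$ is structural and $K_0$ does not depend on $\eta$ or $T$.*

To identify the survivor, let $N=2$ and let $Z$ be Gaussian. The mean gradient of the solo chain of firm $j$ is
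$$g_j(\theta)=E\big[\mathbf 1\{\theta+\sigma_jZ>0\}\,u_j(\theta+\sigma_jZ)\big].$$
It has a unique zero $\theta_j^\circ$, as shown in Section V-B. For $\{i,j\}=\{1,2\}$, define
$$\varphi_i(\kappa,\theta)=E\exp\big\{-\kappa\big[p((\theta+\sigma_jZ)^+)-C_i'(0)\big]\big\},$$
$$\kappa_i=\sup\{\kappa\ge0:\varphi_i(\kappa,\theta_j^\circ)\le1\},\qquad R_i=\sigma_i\kappa_i .$$
Thus $\kappa_i$ is the Cramér–Lundberg exponent, in the sense of ruin theory [12], of the margin that firm $i$ earns on entering against the monopolist $j$.

**Theorem 3 (Survivor).** *In a Gaussian duopoly, suppose $R_1<R_2$ and $(R_1/R_2)^2<\nu<1$. For all sufficiently small $\eta$ and every initialization, firm 1 almost surely sells in only $O(T^\nu)$ of the first $T$ rounds.*

We add two remarks for a linear market whose equilibrium has at least two active firms. Fix a small $\sigma$, and let $\eta\le\sigma^2$ be small.

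First, the tail condition is sharp. If $\lambda$ is bounded, Theorem 2 gives $\operatorname{av}[1\wedge|a-a^*|^2]=O(\sigma)$. Within (A3), the market is therefore monopolized if and only if $\lambda$ is unbounded.

Second, for Gaussian noise the transition takes time $\exp(\Theta(\eta^{-2}))$. The bound in Theorem 2 is $O(\sigma)$ for $K_0/(\eta\sigma)\le T\le\exp(\sigma^4/\eta^2)$. Theorem 1(a) gives $ED_T\le\sqrt T$ once $\log T$ exceeds a constant times $\eta^{-2}$. This time is very long for small steps, so short simulations will show the Nash equilibrium.

## IV. Proof of Theorem 1

We use the standard method of drift inequalities [13].

### A. Proof of Lemma 1

Put $A=BN\rho$ and $\beta=1/(2A)$, and take $\eta\le\beta/2$. Let $U(x)=\exp\{(\beta/\eta)[\Lambda(x)-\Lambda(r)]\}$, so that $V=\max(U,U(0))$.

If the leader does not sell, then $x'\le x$. Now condition on the leader selling, which has probability $Q(x)$. Let
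$$W=\max_jZ_j-x,\qquad Y=\Lambda(x+W)-\Lambda(x).$$
A union bound gives $P(Y>s\mid\ell\text{ sells})\le Ne^{-s}$ for $s\ge0$. Since $S\le N\sigma W$ and $\sigma_\ell\le1$, (1) gives
$$x'\le x-\eta m_\ell/\sigma_\ell\le x+\eta(AW-2\gamma).$$

If $AW\le\gamma$, then $x'\le x-\eta\gamma$, and so $U(x')/U(x)\le e^{-\beta\gamma\lambda(x-1)}$.

If $AW>\gamma$, then $Y\ge s_0:=2\beta\gamma\lambda(x)$. Convexity and $\eta A\le1$ give $\Lambda(x')-\Lambda(x)\le\eta AY$, so $U(x')/U(x)\le e^{Y/2}$. The tail bound on $Y$ gives $E[e^{Y/2};Y\ge s_0\mid \ell\text{ sells}]\le2Ne^{-s_0/2}$.

Combining the two cases,
$$E[U(x')\mid\theta,\ \ell\text{ sells}]\le(2N+1)e^{-\beta\gamma\lambda(x-1)}\,U(x).$$
Because $\lambda$ is unbounded, we can choose $r\ge1$ so that $Q(r)\le1/4$ and the factor in front of $U(x)$ is at most $1/4$ for $x\ge r$. Then $U(0)=(2Q(r))^{\beta/\eta}\le1/4$.

For $x>r$, the conditional mean of $V(x')$ given a sale by the leader is at most $V(x)/4+1/4\le V(x)/2$. The expected decrease is therefore at least
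$$\tfrac12Q(x)V(x)=\tfrac12Q(r)V(x)^{1-\eta/\beta}\ge\tfrac12Q(r)V(x)^{1/2}.$$
For $x\le r$, the expected increase is at most $b=2N+2$. If $\theta_\ell>\eta B$, then $x,x'\le0$ and $V$ does not change. The argument applies unchanged to a single firm. ∎

### B. Proof of Lemma 2

We first describe a firm at the moment when it next meets a rival.

**Proposition 1.** *Fix a firm $j$. Let $\tau$ be the first round in which another firm sells, and let $q=P(\tau=0)$. Then $\theta_j(\tau)$, $Z_j(\tau)$ and the vector of rival outputs in round $\tau$ are independent, and $Z_j(\tau)$ has the law of $Z$. If $F,f\ge0$ and the solo chain satisfies $E[F(\theta_j')\mid\theta_j]\le F(\theta_j)-f(\theta_j)+d$, then*
$$Ef(\theta_j(\tau))\le qF(\theta_j(0))+d .$$

*Proof.* The rivals do not move before round $\tau$. Hence $\tau$ is geometric, depends only on their noise, and is independent of their outputs in that round. Until then firm $j$ follows its solo chain. This proves the first claim.

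Along the solo chain, $\sum_{t<n}Ef(\theta_j(t))\le F(\theta_j(0))+nd$. Multiply by $q^2(1-q)^{n-1}$ and sum over $n\ge1$. ∎

With Lemma 1 and Markov's inequality, Proposition 1 gives, for $w>0$,
$$P(x_j(\tau)>r+w)\le\frac{2\,[\,qV(x_j(0))+b\,]}{Q(r)}\,e^{-\beta\lambda(r)w/(2\eta)}. \tag{4}$$

Before $\zeta_L$, a parameter at most $-L$ does not move, and a parameter at least $L+\bar y$ decreases. Thus a chain started in the box stays there up to and including time $\zeta_L$. Restarting after every $n+1$ contested rounds gives the following principle.

> **(R)** Suppose that, from every state in the box, with probability at least $\delta$ at most $n$ contested rounds precede $\zeta_L$. Then their expected number is at most $(n+1)/\delta$.

We construct such an event in three phases. Constants here may depend on the $\sigma_i$, but not on $\eta$ or $L$.

*Phase 1: lower the large parameters.* While some $\theta_j>\bar y$, require $Z_j\ge0$ for all such $j$. This has probability at least $2^{-N}$ per round. By (1), these parameters fall by at least $\eta\gamma$ and no parameter rises. After at most $KL/\eta$ rounds, all parameters lie in $[-KL,\bar y]$.

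*Phase 2: obtain an incumbent.* While all depths exceed $r$, wait for the next round with a seller and require $S\le\gamma/B$. Given the set of sellers, (3) bounds the probability of this below by a constant. Every seller then rises by at least $\eta\gamma$. After at most $KL/\eta$ such rounds, some firm $j$ has $x_j\le r$, and all parameters are at most $\bar y+1$.

*Phase 3: push out the rivals.* By (4), there is a constant $M$ such that $x_j(0)\le r$ implies $P(x_j(\tau)\le r+M\eta)\ge1/2$. Repeat the following cycle.

1. Wait for the next round $\tau$ in which a rival of $j$ sells. Require $x_j(\tau)\le r+M\eta$ and $a_j(\tau)\ge\bar y$. This has probability at least $\frac12Q(r+M+\bar y/\sigma_j)$.
2. While $x_j>r$, require that only $j$ sells and that $a_j\le\gamma/B$. This takes at most $(M+B)/\gamma+1$ rounds. Each has probability bounded below, since $r<x_j\le r+M+1/\sigma_j$ and the rival parameters are at most $\bar y+1$.

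Each cycle has probability bounded below, contains one contested round, and restores $x_j\le r$. Rivals never rise, and each sale lowers the selling rival by at least $\eta\gamma$. After $N(\lceil H/(\eta\gamma)\rceil+1)$ cycles, some rival has sold from a parameter at most $-L$, so $\zeta_L$ has occurred.

The three phases contain at most $KL/\eta$ contested rounds and have probability at least $e^{-KL/\eta}$. Now apply (R). ∎

*Proof of Theorem 1(a).* Take $L=L_T+|\theta(0)|_\infty+1$. Then
$$P(\zeta_L<T)\le2NT^{-2}, \tag{5}$$
so $ED_T\le e^{KL/\eta}+2N/T$. Since $L_T\ge L_2>0$, this gives the stated bound. As $L_T=o(\log T)$, Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ give the almost sure claim. ∎

### C. Proof of Lemma 3

The function $u_i$ is bounded, has a simple zero at $y_i$, and is bounded away from zero outside any neighborhood of $y_i$. Hence there is a structural $c>0$ such that, for all $s\ge0$,
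$$(s-y_i)u_i(s)\le-c\,u_i(s)^2,\qquad |u_i(s)|\ge c\,(1\wedge|s-y_i|).$$
Take $\eta\le c/2$. When only $i$ sells, $\theta_i=a_i-\sigma_iZ_i$. Writing $u=u_i(a_i)$, we get
$$(\theta_i'-y_i)^2-(\theta_i-y_i)^2\le-2\eta cu^2-2\eta\sigma_iZ_iu+\eta^2u^2\le-\eta cu^2+\frac{2\eta}{c}\sigma^2Z_i^2 .$$

The only other rounds that change $\theta_i$ are contested. With $L$ as in (5), their total contribution up to time $T$ is $O(LD_T)$ if $\zeta_L\ge T$, and $O(T^2)$ otherwise. Its expectation is $o(T)$ by Theorem 1(a) and (5). Summing over rounds proves the first bound, with $K=2/c^4$.

For the second bound, let $y_*=\min(1,y_1,\dots,y_N)$ and take $\eta B\le y_*/4$. We divide the states into three classes.

- *Class I: $\theta_\ell>y_*/4$.* By Chebyshev's inequality, $S=0$ has probability at most $16\sigma^2/y_*^2$.
- *Class II: $\theta_\ell\le y_*/4$ and $x\le r$.* The event $x^+<Z_\ell\le x^++y_*/4$ has probability at least $P(r<Z\le r+y_*/4)$. It implies $0<a_\ell\le y_*/2$. Such a round is either contested or has a sole seller at distance at least $y_*/2$ from its monopoly output. The first bound and Theorem 1(a) give $\operatorname{av}[\mathbf 1_{\rm II}]\le K\sigma^2$.
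- *Class III: $x>r$.* Summing Lemma 1 gives $\frac12Q(r)\operatorname{av}[\mathbf 1_{\rm III}]\le b\operatorname{av}[\mathbf 1_{\rm II}]$.

Together these prove the second bound. ∎

Every round is contested, has a sole seller, or has no seller. Theorem 1(b) thus follows from part (a) and Lemma 3.

## V. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Let $L=L_T+1$, $\varepsilon=\eta\lambda(L)/\sigma$ and $\delta=\gamma/(8\alpha)$. Then $4\delta<\bar y$, and $m_i\le-\gamma/2$ whenever $S\ge\bar y-4\delta$. Constants $K$ in this proof are structural.

The left side of the claim is at most one, so we may assume that $\sigma$ and $\varepsilon$ are below a small structural constant. Since $\eta/\sigma\le\varepsilon/\lambda(0)$, we then have $\eta B/\sigma_i\le1$ and $N\eta B\le\delta$. By enlarging $K_0$, we may also assume $L_T\ge\max_ix_i(0)$. Then all depths remain at most $L$ up to time $T$, except with probability $2NT^{-2}$.

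Put $z_i=\theta_i^+$ and $s=\sum_iz_i$, and let $\bar m_i=E[m_i(a)\mid\theta,\ a_i>0]$. Define
$$\Phi_i(\theta_i)=\int_{a_i^*}^{\theta_i}\frac{\min(v^+,\bar y)-a_i^*}{Q(\min(-v/\sigma_i,L))}\,dv\ \ge0 .$$
The denominator compensates for the probability of selling. Almost everywhere within distance $\eta B$ of $\theta_i$,
$$|\Phi_i''|\le\big(1+\bar y\lambda(L)/\sigma_i\big)\,e^{\rho B\varepsilon}/Q(x_i).$$
Write $E\Delta$ for the expected one-round change given $\theta$. Firm $i$ moves only when it sells, which has probability $Q(x_i)$. Taylor's formula therefore gives
$$E\Delta\Phi_i\le\eta\,(\min(z_i,\bar y)-a_i^*)\,\bar m_i+K\eta\varepsilon\qquad\text{if }x_i\le L, \tag{6}$$
and $E\Delta\Phi_i\le K\eta$ in every state.

We have $E|a-z|^2\le K\sigma^2$, both unconditionally and given $a_i>0$. For the conditional bound, use (3) if $\theta_i<0$, and use $Q(x_i)\ge1/2$ otherwise.

Suppose $s\le\bar y-\delta$. Since $m_i$ is bounded and is Lipschitz on $\{S<\bar y\}$, we get $|\bar m_i-m_i(z)|\le K\sigma$. The equilibrium conditions give $\sum_i(z_i-a_i^*)m_i(a^*)\le0$. Linearity of the price and convexity of the costs then yield
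$$\sum_i(z_i-a_i^*)\,m_i(z)\le-\alpha|z-a^*|^2. \tag{7}$$

To control larger $s$, let $\Psi=(s-\bar y+2\delta)^+$. If $s\le\bar y-3\delta$, then $\Psi$ remains zero. Otherwise $S\ge\bar y-4\delta$ except with probability $K\sigma$, and on that event no parameter rises. Thus $E\Delta\Psi\le K\eta\sigma$ in every state.

If $s>\bar y-\delta$, the largest parameter exceeds $\eta B$, and its owner sells with probability at least $1/2$. In that case $E\Delta\Psi\le-\eta\gamma/4+K\eta\sigma$.

Set $\Phi=\sum_i\Phi_i+4\gamma^{-1}(N\bar yB+1)\Psi$. When all depths are at most $L$, (6), (7) and the bounds on $\Psi$ give
$$E\Delta\Phi\le-\eta\min(\alpha,1)\,(1\wedge|z-a^*|^2)+K\eta(\sigma+\varepsilon).$$
In all other states, $E\Delta\Phi\le K\eta$. The initial value of $\Phi$ is bounded independently of $\eta$ and $T$. Summing over $t<T$ and using $E|a-z|^2\le K\sigma^2$ completes the proof. ∎

### B. Proof of Theorem 3

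The function $g_j(\theta)$ has the sign of
$$\int_0^\infty u_j(s)\exp\Big\{\frac{2(s-y_j)\theta-s^2}{2\sigma_j^2}\Big\}\,ds .$$
Since $(s-y_j)u_j(s)<0$ for $s\ne y_j$, this integral decreases strictly in $\theta$ from $+\infty$ to $-\infty$. So $g_j$ changes sign exactly once, at $\theta_j^\circ$. Also, $g_j$ is continuous and $g_j(+\infty)\le-\gamma$.

The function $\varphi_i$ is continuous and nondecreasing in $\theta$. In $\kappa$ it is strictly convex, equals one at zero, and tends to infinity. Hence $\kappa_i$ is finite, and we can choose $k_1>\kappa_1$, $k_2\in(0,\kappa_2)$ and $\omega,\varepsilon\in(0,1)$ with
$$\sigma_1k_1<(\omega-2\varepsilon)\sigma_2k_2,\qquad(1+\varepsilon)^2\omega^2<\nu, \tag{8}$$
$$\varphi_2(k_2,\theta_1^\circ+\varepsilon)+\varepsilon e^{k_2B}<1-\varepsilon,\qquad(1-\varepsilon)\,\varphi_1(k_1,\theta_2^\circ-\varepsilon)>1+\varepsilon. \tag{9}$$
We fix a sufficiently small $\eta$, with $\eta\le\beta\varepsilon^2$ and $\eta B\le\min_i\sigma_i$, and let $L\to\infty$. Constants may now depend on $\eta$. Put $h=L^{1/4}$ and $F_i=e^{-k_i\theta_i/\eta}$.

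**Step 1: one sale by a deep firm.** Start in the box with $x_i\ge h$, and let $\tau$ be the round of firm $i$'s next sale. Then $q\le e^{-\sqrt L/2}$ in Proposition 1. Apply that proposition to the other firm $j$, with $F=(\theta_j-\theta_j^\circ)^2$, $f=2\eta|\theta_j-\theta_j^\circ||g_j|$ and $d=\eta^2B^2$. This gives
$$E\big[\,|\theta_j(\tau)-\theta_j^\circ|\,|g_j(\theta_j(\tau))|\,\big]\le\eta B^2/2+o(1).$$
On any half-line that is bounded below, $|g_j|$ is bounded away from zero outside the $\varepsilon$-neighborhood of $\theta_j^\circ$. For small $\eta$ and large $L$ we therefore have:

- $P(\theta_j(\tau)>\theta_j^\circ+\varepsilon)\le\varepsilon$;
- $P(|\theta_j(\tau)-\theta_j^\circ|>\varepsilon)\le\varepsilon$, provided $|\theta_j(0)-\theta_j^\circ|\le2$.

The second statement also uses (4) with $w=1$, where $qV(x_j(0))=o(1)$.

For $i=2$ we use $m_2\ge p(a_1)-C_2'(0)-Ka_2$. By (3), $Ee^{k_2Ka_2(\tau)}=1+o(1)$. Independence and (9) give
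$$EF_2(\tau+1)\le(1-\varepsilon)F_2(0). \tag{10}$$

For $i=1$ we use $m_1\le p(a_2)-C_1'(0)$. Let $\mathcal G=\{|\theta_2(\tau)-\theta_2^\circ|\le\varepsilon\}$. Then
$$E[F_1(\tau+1);\mathcal G]\ge(1+\varepsilon)F_1(0)\qquad\text{if }|\theta_2(0)-\theta_2^\circ|\le2. \tag{11}$$
On $\mathcal G$, the condition in (11) holds again at time $\tau+1$.

**Step 2: a sharper form of Lemma 2.** We claim that, from any state in the box,
$$E[\text{number of contested rounds before }\zeta_L]\le\exp\{\sigma_1k_1L/\eta+o(L)\}. \tag{12}$$
We construct an event for (R) in four stages.

(i) Observe the chain after each sale of firm 2, until $x_2<h$ or the state is outside the box. By (10), the probability of not stopping within $n$ sales is at most $(1-\varepsilon)^ne^{k_2H/\eta}$. This is at most $1/2$ for some $n=O(L)$. If the state is outside the box, then $\zeta_L$ has occurred and the construction ends.

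(ii) Otherwise, require $|Z_1|,|Z_2|\le h$ for the next $\lceil H/(\eta\gamma)\rceil$ rounds. This has probability $1-o(1)$. Afterwards the state is in the box, both parameters are at most $h+\bar y+1$, and $\theta_2\ge-h-1$.

(iii) Now require rounds with a sole seller, whose output is either at least $\bar y$ or at most $\gamma/B$. By (1), such a round moves the seller's parameter down or up, respectively, by an amount in $[\eta\gamma,\eta B]$. Use these rounds first to make $x_1\ge2h$, if necessary, and then to make $|\theta_2-\theta_2^\circ|\le1$. This takes $O(h)$ rounds, each of probability $e^{-O(h^2)}$. The total probability is $e^{-o(L)}$.

(iv) If $x_1<L$, choose $n=O(L)$ with $(1+\varepsilon)^n\ge e^{\sigma_1k_1L/\eta}$. Observe the chain after each sale of firm 1. Stop when $\mathcal G$ fails, when $x_1\notin[h,L)$, or after $n$ sales. By (11), the quantity
$$(1+\varepsilon)^{-k}F_1\,\mathbf 1\{\mathcal G\text{ has not failed}\},$$
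evaluated after $k$ sales, is a submartingale up to the stop. It starts at or above $e^{2\sigma_1k_1h/\eta}$. It ends at or below $e^{\sigma_1k_1h/\eta}$ unless $x_1\ge L$, in which case it is at most $e^{\sigma_1k_1L/\eta+k_1B}$. For large $L$, the chain therefore reaches $x_1\ge L$ with probability at least $e^{-\sigma_1k_1L/\eta}$.

Once $x_1\ge L$, firm 1 cannot sell before $\zeta_L$. The four stages contain $O(L)$ contested rounds, so (R) gives (12).

**Step 3: firm 2 does not sink as far.** Take $L=(1+\varepsilon)\sqrt{2\log T}$ with $T$ large. Then $P(\zeta_L<T)\le4T^{-2\varepsilon}$.

Suppose that $\zeta_L\ge T$ and that $x_2$ reaches $\omega L$ by time $T$. Consider the excursion of $x_2$ above $\varepsilon L$ during which this first happens. There are two cases.

In the first case, no round of the excursion is contested before $x_2$ reaches $2\varepsilon L$. Firm 2 then follows its solo chain, along which $V$ is a supermartingale at depths above $r$. For each possible starting time, the probability is at most
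$$V(\varepsilon L+1)/V(2\varepsilon L)\le e^{-\beta\varepsilon^2L^2/\eta}\le T^{-2}.$$
This case has total probability at most $1/T$.

In the second case, some contested round before $\zeta_L$ leaves $\varepsilon L<x_2\le2\varepsilon L+1$. After it, $x_2$ reaches $\omega L$ while staying above $h$, and the state stays in the box. By (10) and the maximal inequality, this continuation has conditional probability at most
$$\exp\{-\sigma_2k_2[(\omega-2\varepsilon)L-1]/\eta\}.$$
Summing over contested rounds and using (8) and (12), this case has probability at most $e^{-cL}$ for some $c>0$.

Hence $x_2(t)\le\omega L$ for all $t<T$, except with probability $O(e^{-cL})$.

Finally, the firms' noises are independent, so
$$Q(\omega L)\;E\sum_{t<T}\mathbf 1\{a_1(t)>0,\ x_2(t)\le\omega L\}\le ED_T\le T^{o(1)}.$$
Here $1/Q(\omega L)=T^{(1+\varepsilon)^2\omega^2+o(1)}$. By (8) and Markov's inequality, firm 1 sells in more than $T^\nu$ of the first $T$ rounds with probability $O(e^{-cL})$. These probabilities are summable along $T=2^k$, and the Borel–Cantelli lemma completes the proof. ∎

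## VI. Examples

### A. Cournot Game Examples

Both examples use $p(y)=(1-y)^+$ and follow from the theorems, without simulation.

**Three firms.** Take the marginal costs $0.1$, $0.2$ and $0.3$ of game G2 in [1]. The Nash outputs are $(0.3,0.2,0.1)$ and the price is $0.4$. Let $\sigma$ be small and $\eta\le\sigma^2$. With logistic exploration, the price is near $0.4$ in most rounds in the long run. With Gaussian exploration of the same variance, it is instead near one of the monopoly prices $0.55$, $0.60$ and $0.65$.

**A less efficient survivor.** In any Gaussian duopoly with $p(y_1)>C_2'(0)$, fix $\sigma_2$ and let $\sigma_1\to0$. Since $\kappa_1$ does not depend on $\sigma_1$, we have $R_1\to0$. Also $g_1\to u_1$ on $(0,\bar y)$, so $\theta_1^\circ\to y_1$ and
$$\varphi_2(1,\theta_1^\circ)\to e^{-(p(y_1)-C_2'(0))}<1 .$$
Thus $R_2\ge\sigma_2>R_1$ for small $\sigma_1$, and firm 2 takes the market for all small $\eta$.

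For marginal costs $0.1$ and $0.4$, the Nash outputs are $(0.4,0.1)$ and the price is $0.5$. If the efficient firm explores sufficiently little, it is the one that disappears. For small $\sigma_2$, the long-run price is then close to $0.7$.

### B. Reward-only Feedback

A Gaussian firm that observes only its profit can use the REINFORCE estimate [14]:
$$\theta_i'=\theta_i+\eta\,\pi_i(a)\,Z_i/\sigma_i. \tag{13}$$
This has the same mean as (2), and is the single-sample form of the estimator in the experiments of [1]. Its steps are unbounded, and even the last firm leaves.

**Proposition 2.** *Under (13), for every $\eta>0$, the expected number of the first $T$ rounds in which any firm sells is at most $\exp(K\sqrt{\log T})$, where $K$ does not depend on $T\ge2$.*

*Proof.* Let $L=L_T\ge1$ and fix a firm $i$. Choose $\Gamma$ with $\sqrt\Gamma-1\ge\max\{1,\ 1/(\eta\gamma),\ \bar y/\sigma_i\}$.

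Before $\zeta_L$, the firm can sell only if $x_i<L$. In such a state, define $w>0$ by $w(x_i^++w)=\Gamma L$. Then $w(1+w)\ge\Gamma$, so $w\ge\sqrt\Gamma-1$. Given a sale, the event $Z_i\ge x_i^++w$ has probability at least
$$\tfrac12e^{-w(x_i^++w+1)}\ge\tfrac12e^{-2\Gamma L}.$$
On this event $a_i\ge\theta_i^++\sigma_iw\ge\bar y$, so $\pi_i\le-\gamma a_i$. Therefore
$$\theta_i'\le\theta_i^+(1-\eta\gamma w)-\eta\gamma\Gamma L\le-L,$$
and the firm makes no further sale before $\zeta_L$. Its expected number of sales before $\zeta_L$ is thus at most $2e^{2\Gamma L}$. Sum over the firms and use $P(\zeta_L<T)\le2NT^{-2}$. ∎

## VII. Conclusion

We showed that the averaged dynamics do not determine the long-run outcome of policy gradient in the stochastic Cournot game. With a small fixed step, light-tailed exploration under (2) leads to monopoly. In linear markets, exponential tails preserve competition. The reward-only Gaussian update (13) leaves the market without sellers almost all the time.

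Our converse is limited to linear prices, and our selection rule to two firms with unequal indices. Extending these results, and allowing firms to learn their exploration variances, remain open directions.
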